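# A Short Proof of the Optimal Rate for Engl's Parameter Choice in Iterated Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Engl's theorem that his a posteriori parameter choice for iterated Tikhonov regularization of order $j$ yields the rate $O(\delta^{2j/(2j+1)})$ when the solution is nonzero and lies in the range of $(T^*T)^j$. The proof evaluates the residual at a single a priori value of the parameter. It applies to every $j\ge1$ and to all exponents $p,q>0$ of the rule with $p(2j+1)=2(q+2j)$.

## 1. Introduction

Consider the equation $Tx=y$, where $T:X\to Y$ is a bounded linear operator between Hilbert spaces and $y$ lies in the domain of the Moore–Penrose inverse $T^\dagger$. We write $A:=T^*T$ and $x^\dagger:=T^\dagger y$, so that $Ax^\dagger=T^*y$. The task is to approximate $x^\dagger$ from data $y_\delta\in Y$ with

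$$\|y-y_\delta\|\le\delta. \tag{1.1}$$

This requires regularization when the range of $T$ is not closed. For $\alpha>0$, iterated Tikhonov regularization of order $j$ returns the $j$th term of the sequence

$$x^0_{\alpha,\delta}=0,\qquad (A+\alpha I)\,x^{k+1}_{\alpha,\delta}=T^*y_\delta+\alpha x^k_{\alpha,\delta}. \tag{1.2}$$

Suppose that

$$x^\dagger=A^jw\quad\text{for some } w\in X. \tag{1.3}$$

By the estimates of King and Chillingworth [8], an a priori parameter of order $\delta^{2/(2j+1)}$ then gives the optimal rate $O(\delta^{2j/(2j+1)})$.

Engl [3], extending his work [4] on ordinary Tikhonov regularization and a method of Arcangeli [1], chose the parameter a posteriori as the solution $\alpha_j(\delta)$ of

$$\rho_j(\alpha)=\delta^p\alpha^{-q},\qquad\text{where}\quad \rho_j(\alpha):=\|Ax^j_{\alpha,\delta}-T^*y_\delta\|^2. \tag{1.4}$$

His main result [3, Theorem 2.8] states that this choice attains the optimal rate under (1.3), provided that $T^*y\ne0$, $T^*y_\delta\neq0$,

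$$p\left(j+\tfrac12\right)=q+2j, \tag{1.5}$$

and

$$j\ge2,\qquad q\ge 2j^2-3j-1. \tag{1.6}$$

The difficulty is to show that $\alpha_j(\delta)$ has the same order as the a priori parameter. Engl first proves $\alpha_j(\delta)\to0$ by subsequence arguments. He then compares consecutive orders $j$ in order to use a result from [4], deduces convergence of the method, and from this obtains $\delta^2\alpha_j(\delta)^{1-2j}\to0$. Finally, he computes the limit of the rescaled difference of two iterates.

Related rules were later studied for ordinary Tikhonov regularization [6, 10], for perturbed operators [2], for general regularization schemes [9], and for weighted iterations [11]. Gfrerer [7] reached optimal rates with a different rule.

In this note we replace Engl's chain of limit arguments by one comparison. At $\beta=\delta^{2/(2j+1)}$, the quotient $\rho_j(\beta)/\beta^{2j}$ lies between two positive constants for small $\delta$. Since $\rho_j$ is monotone, $(\beta/\alpha_j(\delta))^q$ lies between this quotient and $1$. No preliminary information about $\alpha_j(\delta)$ is needed, and (1.6) can be weakened to $j\ge1$, $q>0$.

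Lemmas 2.1 and 2.2 below are known (see [3] and [8], respectively), and we include their proofs. Under (1.6), the two-sided bound in Lemma 2.3 corresponds to [3, Lemma 2.7]; our contribution is its proof. Comparing an a posteriori parameter with a reference value is itself a familiar device (cf. [5, Chapter 4] and [7]). We know of no earlier proof of Engl's theorem along these lines, but we have not examined the full texts of [2, 6, 9–11] and claim no priority for the wider range of parameters.

## 2. The Convergence Rate for Engl's Choice of the Parameter

Fix an integer $j\ge1$ and numbers $p,q>0$, and put $R_\alpha:=(A+\alpha I)^{-1}$. The spectral theorem gives

$$\|\alpha R_\alpha\|\le1,\qquad \|AR_\alpha\|\le1,\qquad \|R_\alpha T^*\|\le\frac1{2\sqrt\alpha}, \tag{2.1}$$

the last because $\|R_\alpha T^*\|^2=\|R_\alpha AR_\alpha\|\le\sup_{\lambda\ge0}\lambda(\lambda+\alpha)^{-2}=1/(4\alpha)$.

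**Lemma 2.1.** *The function $\rho_j$ is nondecreasing, and*

$$\rho_j(\alpha)=\alpha^{2j}\,\|R_\alpha^jT^*y_\delta\|^2. \tag{2.2}$$

*If $T^*y_\delta\ne0$, then $\rho_j$ is positive and (1.4) has exactly one solution $\alpha_j(\delta)>0$.*

*Proof.* By (1.2), the residuals $r_k:=T^*y_\delta-Ax^k_{\alpha,\delta}$ satisfy $r_0=T^*y_\delta$ and $(A+\alpha I)r_{k+1}=\alpha r_k$. This proves (2.2). In terms of the spectral family $\{E_\lambda\}$ of $A$,

$$\rho_j(\alpha)=\int\Big(\frac{\alpha}{\alpha+\lambda}\Big)^{2j}d\|E_\lambda T^*y_\delta\|^2 .$$

Hence $\rho_j$ is continuous and nondecreasing, and it is positive if $T^*y_\delta\neq0$. In that case $\alpha^q\rho_j(\alpha)$ increases continuously and strictly from $0$ to $\infty$, so it takes the value $\delta^p$ exactly once. ∎

**Lemma 2.2.** *If (1.1) and (1.3) hold, then for all $\alpha>0$,*

$$\|x^j_{\alpha,\delta}-x^\dagger\|\le\alpha^j\|w\|+\frac{j\delta}{2\sqrt\alpha}. \tag{2.3}$$

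*Proof.* Let $e_k:=x^k_{\alpha,\delta}-x^\dagger$. Subtracting $(A+\alpha I)x^\dagger=T^*y+\alpha x^\dagger$ from (1.2) gives $e_{k+1}=\alpha R_\alpha e_k+R_\alpha T^*(y_\delta-y)$. Since $e_0=-A^jw$,

$$e_j=-\alpha^j(AR_\alpha)^jw+\sum_{k=0}^{j-1}(\alpha R_\alpha)^kR_\alpha T^*(y_\delta-y).$$

Now apply (2.1). ∎

From now on let $T^*y\ne0$, and put $\delta_0:=\min\{1,\|T^*y\|/(2\|T\|)\}$. For $\delta\le\delta_0$, (1.1) implies

$$\|T^*y_\delta\|\ge\tfrac12\|T^*y\|>0, \tag{2.4}$$

so $\alpha_j(\delta)$ is well defined. The next lemma is the central step.

**Lemma 2.3.** *Assume $T^*y\ne0$, (1.3), and (1.5). There are constants $c,C>0$ such that, for all $0<\delta\le\delta_0$ and all $y_\delta$ satisfying (1.1),*

$$c\,\delta^{2/(2j+1)}\le\alpha_j(\delta)\le C\,\delta^{2/(2j+1)}.$$

*Proof.* Let $\alpha:=\alpha_j(\delta)$, $\beta:=\delta^{2/(2j+1)}\le1$, and $N:=\|R_\beta^jT^*y_\delta\|$. Since $T^*y=A^{j+1}w$, we have

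$$R_\beta^jT^*y_\delta=(AR_\beta)^jAw+R_\beta^{j-1}R_\beta T^*(y_\delta-y).$$

By (2.1), the last term has norm at most $\delta\beta^{1/2-j}=\beta\le1$. On the other hand, $\|T^*y_\delta\|\le\|A+\beta I\|^jN$. Together with (2.4), these estimates give

$$m:=\frac{\|T^*y\|}{2(\|A\|+1)^j}\le N\le\|Aw\|+1=:M. \tag{2.5}$$

By (1.5), $\delta^p=\beta^{q+2j}$, and by (2.2), $\rho_j(\beta)=\beta^{2j}N^2$. Equation (1.4) therefore reads

$$\Big(\frac\alpha\beta\Big)^q=\frac1{N^2}\cdot\frac{\rho_j(\beta)}{\rho_j(\alpha)}.$$

Since $\rho_j$ is nondecreasing, the last quotient is at most $1$ if $\alpha\ge\beta$ and at least $1$ if $\alpha\le\beta$. In either case, $(\alpha/\beta)^q$ lies between $1$ and $N^{-2}$. By (2.5), the claim holds with $c:=M^{-2/q}\le1$ and $C:=\max\{1,m^{-2/q}\}$. ∎

**Theorem 2.4.** *Let $j\ge1$, let $p,q>0$ satisfy (1.5), and assume that $T^*y\ne0$ and $T^\dagger y\in R((T^*T)^j)$. For $y_\delta$ satisfying (1.1), let $\alpha_j(\delta)$ be the solution of (1.4), which exists and is unique for $0<\delta\le\delta_0$. Then*

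$$\|x^j_{\alpha_j(\delta),\delta}-T^\dagger y\|=O\big(\delta^{2j/(2j+1)}\big)\qquad\text{as }\delta\to0,$$

*uniformly in $y_\delta$.*

*Proof.* Inserting the bounds of Lemma 2.3 into (2.3), we obtain for $\delta\le\delta_0$

$$\|x^j_{\alpha_j(\delta),\delta}-x^\dagger\|\le\Big(C^j\|w\|+\frac j{2\sqrt c}\Big)\,\delta^{2j/(2j+1)}.\qquad∎$$

*Remark 2.5.* Since (1.6) implies $q\ge1$, Theorem 2.4 contains [3, Theorem 2.8]. In [3], the lower bound on $q$ serves to prove that $\delta\alpha^{1/2-j}$ tends to $0$ at the unknown point $\alpha=\alpha_j(\delta)$. We need this quantity only at $\alpha=\beta$, where it equals $\beta$. This is why the restriction disappears.

*Remark 2.6.* The argument also covers intermediate smoothness of known degree. Suppose that $T^*y\neq0$ and $x^\dagger=A^\nu w$, where $\nu>0$ and $j-1\le\nu\le j$. Let $q>0$, and replace (1.5) by $p(\nu+\frac12)=q+2j$.

With $\beta:=\delta^{2/(2\nu+1)}$, we again have $\delta^p=\beta^{q+2j}$. Moreover, $R_\beta^jT^*y=(AR_\beta)^jA^{\nu+1-j}w$ and $\delta\beta^{1/2-j}=\beta^{\nu+1-j}\le1$. Thus (2.5) holds with $M:=\|A^{\nu+1-j}w\|+1$, and $c\beta\le\alpha_j(\delta)\le C\beta$ follows as before. In (2.3), the term $\alpha^j\|w\|$ becomes $\alpha^\nu\|w\|$, because

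$$\Big(\frac{\alpha}{\alpha+\lambda}\Big)^j\lambda^\nu\le\Big(\frac{\alpha\lambda}{\alpha+\lambda}\Big)^\nu\le\alpha^\nu\qquad(\lambda\ge0).$$

The error is therefore $O(\delta^{2\nu/(2\nu+1)})$.
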